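# U-Calibration with Unboundedly Many Outcomes: A Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

A U-calibrated forecaster gives low regret to an unknown agent who best responds to its predictions. With $K$ outcomes and $T$ rounds the optimal guarantee has order $\sqrt{KT}$, which says nothing once $K\ge T$. We ask which agents can be served no matter how large $K$ is.

For agents who either win or lose each round, we show that the optimal expected regret is of exactly one of three kinds: $O(T^{1-c})$ for some $c>0$, $T/(\log T)^{1-o(1)}$, or $\Theta(T)$. Two forbidden patterns in the payoff matrix determine which case holds. One forecaster attains all the upper bounds without knowing anything about the agent. It announces the empirical distribution of a random subsample of the past, with a sampling rate that is itself random.

## 1 Introduction

Suppose a forecaster publishes, every evening, a probability distribution over the next day's complete weather map. Three people rely on it. A storm chaser picks one site and wins if the day's storm strikes there. A camper picks one site and wins if the storm strikes anywhere else. A photographer picks a one-hour window and wins if the storm arrives during it. Each reads a site or a time off the map in a way the forecaster does not know. Can the forecaster ensure that they do nearly as well as their best fixed choice in hindsight?

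Kleinberg, Paes Leme, Schneider and Teng (2023) introduced *U-calibration* to study guarantees of this sort. For $K$ possible outcomes, they gave a forecaster under which every bounded agent has expected regret $O(K\sqrt T)$. The optimal bound is $\Theta(\sqrt{KT})$ (Luo et al., 2024). But a weather map never repeats, so these bounds do not help our three users, even though each has a very simple decision to make.

We therefore let $K$ be arbitrary and ask how the achievable regret depends on the decision problem. We answer this for all problems whose payoffs are wins and losses (Theorem 1).

1. **There are three regimes.** The storm chaser can be guaranteed regret polynomially smaller than $T$. The camper's optimal regret is $T/\log T$, up to a factor $\log\log T$. The photographer's is linear. Every other problem behaves like one of these. In particular, no problem has optimal regret of order $T/\sqrt{\log T}$ or $T/\log^2T$.
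2. **The boundaries are combinatorial.** The regime depends only on whether the payoff matrix contains arbitrarily large *triangles* and *ladders* (Section 2.2).
3. **One simple forecaster suffices.** It keeps each past outcome with probability $2^{-j}$, for a uniformly random $j\le\frac12\log_2T$, and predicts the empirical distribution of what it kept (Section 4).

The difficulty comes entirely from not knowing the agent. The agents in our lower bounds have at most $T+1$ actions, so they could obtain regret $O(\sqrt{T\log T})$ by running Hedge themselves.

### 1.1 Related Work

Recent work has refined the $\sqrt{KT}$ bound. The Dirichlet forecaster of Dewasurendra (2026) replaces $K$ by the number of distinct outcomes observed. Frongillo et al. (2026) come within a factor $K\log T$ of the minimax regret of each individual proper loss. Both guarantees are vacuous when outcomes do not repeat.

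Best responding to a subsample with a *fixed* rate is known as sampled fictitious play. Li and Tewari (2018) bound its regret by $O(n^2\sqrt{T\log\log T})$ for $n$ actions, and van Erven et al. (2014) study a related dropout algorithm. Our bounds do not depend on the number of actions, and a fixed rate would not suffice for them (Remark 2).

The closest earlier upper bound comes from high-dimensional calibration (Peng, 2025; Fishelson et al., 2025). Fishelson et al. give one forecaster that is $\varepsilon$-calibrated after $\exp(\widetilde O(1/\varepsilon^2))$ rounds in any norm for which online linear optimization has $O(\sqrt T)$ regret. Combined with the bounds of Alon et al. (2021), this route gives regret roughly $T/\sqrt{\log T}$ in our first two regimes, and we regard sublinearity there as due to them. We reduce the number of rounds to $\mathrm{poly}(1/\varepsilon)$ in the first regime and $\exp(\widetilde O(1/\varepsilon))$ in the second. We also show that *every* problem in the second regime needs $\exp(\Omega(1/\varepsilon))$ rounds. The idea of choosing a time scale at random appears in these works and, earlier, in selective prediction (Drucker, 2013; Qiao and Valiant, 2019).

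Ladders are the order property of model theory, and they govern whether the Littlestone dimension is finite (see Alon et al., 2019). Triangles are a one-sided form of the combinatorial eluder dimension (Li et al., 2022). Hanneke et al. (2023) prove a different trichotomy for transductive online learning. In online learning with an optimization oracle (Assos et al., 2023; Attias et al., 2025), the learner sees the oracle's answers, whereas our forecaster never sees the agent's actions. Our linear lower bound resembles that of Attias et al., who also hide a threshold class in a large space.

## 2 Model and Preliminaries

### 2.1 Forecasters and agents

An Adversary fixes outcomes $\mathbf x=(x_1,\dots,x_T)\in[K]^T$. In round $t$, a randomized Forecaster who has seen $x_1,\dots,x_{t-1}$ announces $p_t\in\Delta_K$. An Agent has a finite action set $\mathcal A$, a utility $u:\mathcal A\times[K]\to[-1,1]$, and a best-response map $a(p)\in\arg\max_a\mathbb E_{x\sim p}u(a,x)$. Ties may be broken by any function of $p$. The Agent's regret is

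$$\mathsf{AgentReg}=\max_{a\in\mathcal A}\sum_{t=1}^Tu(a,x_t)-\sum_{t=1}^Tu(a(p_t),x_t).$$

We bound the expected regret of each fixed agent. This is the criterion that Kleinberg et al. use for their multiclass algorithm, under the name *pseudo*-U-calibration.

### 2.2 Tasks, triangles and ladders

A *task* is a nonempty family $\mathcal E$ of subsets of a state space $Y$. Each member is the set of states in which some action wins.

**Definition 1.** An agent is an *$\mathcal E$-agent with tolerance $\eta$* if there are a map $\varphi:[K]\to Y$ and sets $E_a\in\mathcal E$ such that

$$\bigl|u(a,x)-\mathbf 1\{\varphi(x)\in E_a\}\bigr|\le\eta\qquad\text{for all }a,x.$$

The map $\varphi$ extracts what the agent cares about. The tolerance allows for negligible costs and side payments. We take $\eta=1/(4T)$ unless stated otherwise, and any smaller positive value gives the same classification. Define

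$$\mathsf U_{\mathcal E}(T)=\sup_K\ \inf_{\text{forecasters}}\ \sup_{\mathcal E\text{-agents},\ \mathbf x}\ \mathbb E[\mathsf{AgentReg}].$$

In this definition the forecaster may know $\mathcal E$, but it does not know the agent or $\varphi$.

**Definition 2.** Sets $E_1,\dots,E_k\in\mathcal E$ and states $y_1,\dots,y_k$ form a *triangle* of size $k$ if each $E_i$ contains $y_1,\dots,y_{i-1}$ but not $y_i$. They form a *ladder* if $y_j\in E_i$ holds exactly when $j<i$.

Every ladder is a triangle, so exactly one case of the following theorem applies to each task.

**Theorem 1.** *Let $\mathcal E$ be a task.*

*(a) If $\mathcal E$ has no triangle of size $k$, for some $k$, then $\mathsf U_{\mathcal E}(T)=O_k\bigl(T^{1-2^{-k-4}}\bigr)$.*

*(b) If $\mathcal E$ has triangles of every size but no ladder of size $k$, for some $k$, then*

$$\Omega\!\left(\frac T{\log T}\right)\le\mathsf U_{\mathcal E}(T)\le O_k\!\left(\frac{T\log\log T}{\log T}\right).$$

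*(c) If $\mathcal E$ has ladders of every size, then $\mathsf U_{\mathcal E}(T)=\Theta(T)$.*

*All the upper bounds are attained by one forecaster, which does not depend on $\mathcal E$ or $k$.*

Theorem 2 gives the lower bounds. Theorems 7 and 8 give the nontrivial upper bounds.

### 2.3 Some examples of tasks

Note that the states in a triangle are distinct, as are its sets.

**Example 1 (guessing).** The storm chaser's task consists of all singletons of an infinite set. It has no triangle of size $3$. More generally, an agent allowed $m$ guesses has no triangle of size $m+2$. An agent who draws a line in the plane, and wins if the state lies on it, has no triangle of size $4$. These tasks are in case (a).

**Example 2 (hiding).** The camper's task consists of all complements of singletons. The sets $E_i=Y\setminus\{y_i\}$ form triangles of every size. No set omits two states, so there is no ladder of size $2$. This is case (b).

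**Example 3 (timing).** The photographer's task consists of the unit intervals $[a,a+1)$. Taking $E_i=[i/k-1,\,i/k)$ and $y_j=j/k$ gives a ladder of size $k$. This is case (c).

**Example 4 (classification).** Let $\mathcal F$ be a class of binary functions. A state is a labeled example, and the task consists of the graphs of the functions in $\mathcal F$.

A finite class has bounded triangles. An infinite class has triangles of every size: repeatedly choose a point on which the surviving functions disagree, give it a label used by infinitely many of them, record one function that errs, and discard all that err.

At least half the states of a ladder share a label. Hence ladders are unbounded exactly when $\mathcal F$ contains arbitrarily large threshold patterns, which happens exactly when its Littlestone dimension is infinite (Alon et al., 2019). The three regimes are therefore the finite classes, the infinite online-learnable classes, and the classes that are not online learnable.

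## 3 Large triangles lead to high agent regret

When outcomes do not repeat, a forecast carries a time stamp: the last round whose outcome receives noticeable probability. A triangle lets us build an agent who responds with an action that loses just after that round. The forecaster can blur the stamp by ignoring recent outcomes. However, the resulting delay has one of about $\log_2T$ orders of magnitude, and we prepare one agent for each.

**Theorem 2.** *Let $0<\eta\le1/(4T)$, $J=\lceil\log_2T\rceil$ and $K\ge(8T/\eta)^{J+2}$. Suppose $\mathcal E$ has a triangle of size $T+2$. For every forecaster there are a sequence $\mathbf x$ and an $\mathcal E$-agent, with tolerance $\eta$ and at most $T+1$ actions, such that*

$$\mathbb E[\mathsf{AgentReg}]\ge\frac T{2(J+1)}-1.$$

*If the triangle is a ladder, the bound improves to $T/2-1$.*

*Proof.* Index the triangle by $0,\dots,T+1$. Let $x_1,\dots,x_T$ be a uniformly random sequence of distinct outcomes. For $0\le j\le J$, put

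$$b_j(t)=\lceil t/2^j\rceil,\qquad X^j_i=\{x_t:b_j(t)\ge i\},\qquad\kappa_j=\left(\frac\eta{8T}\right)^{J+1-j}.$$

Agent $j$ uses $\varphi(x_t)=y_{b_j(t)}$ and maps all other outcomes to $y_0$. Its actions are $i=1,\dots,b_j(T)+1$, with

$$u(i,x)=\mathbf 1\{\varphi(x)\in E_i\}-\tfrac\eta2\,\mathbf 1\{x\in X_i^j\}-\kappa_j\,i.$$

This agent has tolerance $\eta$ and may break ties in any way. Its last action wins in every round. Its regret is therefore at least its number of losses minus $\eta T$.

Fix a round $t$ and write $p=p_t$. Action $i$ wins on every outcome outside $X_i^j$. Thus its expected cost $c_j(i)=1-\mathbb E_{x\sim p}u(i,x)$ satisfies

$$\tfrac\eta2\,p(X_i^j)+\kappa_ji\ \le\ c_j(i)\ \le\ 2p(X_i^j)+\kappa_ji.\tag{1}$$

Let $i_j$ be agent $j$'s response to $p$. Call $j$ *light* if $p(X^j_{b_j(t)})<\kappa_j/2$. If $j$ is light, then (1) gives $c_j(b_j(t))<\kappa_j(b_j(t)+1)$, and every later action costs at least $\kappa_j(b_j(t)+1)$. Hence $i_j\le b_j(t)$.

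Suppose $j$ is light and $i_j<b_j(t)$. Then $j<J$, because $b_J(t)=1$. By (1),

$$\tfrac\eta2\,p(X^j_{i_j})\le c_j(i_j)\le c_j(b_j(t))<2T\kappa_j,$$

so $p(X^j_{i_j})<\kappa_{j+1}/2$. Moreover,

$$X^{j+1}_{b_{j+1}(t)}\subseteq X^j_{b_j(t)-1}\subseteq X^j_{i_j}.$$

Thus $j+1$ is light as well. By induction, if $0$ is light then $i_j=b_j(t)$ for some $j$. That agent loses in round $t$, since $y_i\notin E_i$.

Given the past and $p_t$, each unseen outcome belongs to $X_t^0=\{x_t,\dots,x_T\}$ with probability at most $T/K$. By Markov's inequality, $0$ is light with probability at least $1-2T/(K\kappa_0)\ge1/2$. The $J+1$ agents therefore lose at least $T/2$ times in total, in expectation. Averaging over $j$ and $\mathbf x$ proves the first claim.

For a ladder, agent $0$ loses whenever $i_0\le t$. This holds whenever $0$ is light, which proves the second claim. ∎

**Remark 1.** The tolerance prevents the forecaster from steering the agent with arbitrarily small probabilities. Without it, on a finite outcome space, any full-support forecast would give zero regret for a nested family $\mathcal E$.

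On the outcome space $[0,1]$ no tolerance is needed. Draw the $x_t$ independently and uniformly. Let $\tau$ be the last index with $p_t(\{x_\tau\})>0$, or $0$ if there is none. Almost surely $\tau<t$. With exact win/lose payoffs, action $b_j(\tau)+1$ is a best response for agent $j$, and we let it play that action. The difference $b_j(t)-b_j(\tau)$ is at least $1$ for $j=0$, is at most $1$ for $j=J$, and cannot drop from $2$ or more to $0$ in one step. So some agent loses in each round, and for a ladder agent $0$ always loses. Our upper bounds hold on this outcome space too.

**Remark 2.** The agents of Remark 1 defeat several natural forecasters, already for the hiding task. If $p_t$ gives positive mass to $x_{t-1}$ and none to unseen outcomes, agent $0$ loses in every round after the first. This covers the forecaster of Dewasurendra (2026). If the past is sampled at a fixed rate $q=2^{-j}\le1/2$, agent $j$ loses each round $t>2^j$ with probability at least $(1-q)^{1/q}\bigl(1-(1-q)^{1/q}\bigr)\ge1/8$.

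## 4 An algorithm for unboundedly many outcomes

Remark 2 suggests choosing the sampling rate at random. Assume $T\ge4$.

> **Algorithm 1: ForecastSample**
>
> Let $L=\lfloor\frac12\log_2T\rfloor$. In each round $t$:
> 1. Draw $j$ uniformly from $\{1,\dots,L\}$.
> 2. Keep each round $s<t$ independently with probability $2^{-j}$.
> 3. Predict the empirical distribution of the outcomes of the kept rounds. If none is kept, predict the uniform distribution.

The analysis has two parts. First, when actions tie on a random sample, they usually agree on nearly all of the past, including the rounds that were not sampled. The agent's response therefore changes slowly. Second, a slowly changing response can accumulate regret only by tracing out one of our two patterns. High regret at one sampling rate produces a triangle, and high regret at many rates produces a ladder.

### 4.1 The agent's response changes slowly

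Fix a sequence $\mathbf x$ and an $\mathcal E$-agent, where $\mathcal E$ has no ladder of size $k$. Identify each action $a$ with its *win set* $\{t\in[T]:\varphi(x_t)\in E_a\}$, and let $\mathcal H$ be the family of win sets. A shattered set of $k$ rounds would yield a ladder of size $k$. The Sauer–Shelah lemma therefore gives $|\mathcal H|\le(T+1)^k$. Put

$$\Lambda=\ln\bigl(2(T+1)^{2k}\bigr),\qquad\text{so that}\qquad\Lambda\ge\max\{1,\ln(2|\mathcal H|^2)\}.$$

Fix a rate $q=2^{-j}$ with $1\le j\le L$. Let $S\subseteq[T]$ contain each round independently with probability $q$. We use the following notation.

- $\mathcal L_t$ is the set of *leaders* at time $t$, namely the sets $h\in\mathcal H$ maximizing $|h\cap S\cap[t]|$.
- For $1\le t\le T+1$, $h_t$ is the win set of the agent's response to the forecast built from $S\cap[t-1]$.

Counts are integers, and the tolerance distorts a comparison of two counts by at most $1/2$. Hence $h_{t+1}\in\mathcal L_t$. Also, $h_{t+1}=h_t$ whenever $t\notin S$.

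Expected regret depends only on the marginal distribution of each forecast. We may therefore reuse $S$ across rounds in the analysis, which gives

$$\mathbb E[\mathsf{AgentReg}]\le1+\frac1L\sum_{j=1}^L\mathsf{Reg}(2^{-j}),\qquad\text{where}\quad\mathsf{Reg}(q)=\max_{h\in\mathcal H}|h|-\sum_{t=1}^T\mathbb P[t\in h_t].\tag{2}$$

We need two probabilistic facts, both proved in Appendix A. The first is standard. The second is our main tool.

**Lemma 3.** *Let $F$ be a fixed set of at most $|\mathcal H|^2$ vectors in $\{-1,0,1\}^T$, each with at most $m$ nonzero entries. Then*

$$\mathbb E\max_{f\in F}\Bigl|\sum_s(\mathbf 1_S(s)-q)f_s\Bigr|\le2\sqrt{qm\Lambda}+2\Lambda.$$

**Lemma 4.** *Let $d_t=\max_{h,h'\in\mathcal L_t}|(h\triangle h')\cap[t]|$. For every $t$ and $r>0$,*

$$\mathbb P[q\,d_t\ge r]=O(\Lambda/\sqrt r),$$

*with an absolute implied constant.*

For an interval $I=(t_0,t_1]\subseteq[T]$, let $Q(I)$ be the set of rounds $s\le t_1$ that belong to some but not all of $h_{t_0+1},\dots,h_{t_1+1}$. The next lemma shows that $Q(I)$ is usually small when $I$ is short, even if the history before $I$ is long.

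**Lemma 5.** *If $M\ge1$ and $q|I|\le M$, then for every $r\ge1$,*

$$\mathbb P\bigl[q|Q(I)|>r\bigr]=O(M\Lambda/\sqrt r).$$

*Proof.* We first check that $\mathcal L_{s-1}\cap\mathcal L_s\ne\emptyset$. If $s\notin S$, the two sets are equal. If $s\in S$ and some old leader contains $s$, that leader remains a leader. Otherwise the maximum count does not change, and all old leaders remain.

Let $s_1<\dots<s_n$ be the elements of $S\cap I$, and put $s_{n+1}=t_1+1$. Every set in the definition of $Q(I)$ is among $h_{s_1},\dots,h_{s_{n+1}}$. We have $h_{s_i}\in\mathcal L_{s_i-1}$ and $h_{s_{i+1}}\in\mathcal L_{s_{i+1}-1}=\mathcal L_{s_i}$. Comparing both to a common leader gives

$$|(h_{s_i}\triangle h_{s_{i+1}})\cap[t_0]|\le d_{s_i-1}+d_{s_{i+1}-1}.$$

Consequently,

$$|Q(I)|\le|I|+2d_{t_1}+2\sum_{s\in I}\mathbf 1_S(s)\,d_{s-1}.$$

Integrating Lemma 4 gives $\mathbb E\min(qd_t,r)=O(\Lambda\sqrt r)$. The function $\min(\cdot,r)$ is subadditive, and $d_{s-1}$ is independent of $\mathbf 1_S(s)$. Therefore

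$$\mathbb E\min(q|Q(I)|,r)\le M+(M+1)\cdot O(\Lambda\sqrt r).$$

Markov's inequality finishes the proof. ∎

We connect this to regret with a block form of the be-the-leader argument (Kalai and Vempala, 2005). For $I=(t_0,t_1]$, define

$$\mathsf{Miss}(I)=\{t\in I:\ t\in h_{t_1+1}\setminus h_t\}.$$

These are the rounds of $I$ that the agent loses but would have won with its response at the end of $I$.

**Lemma 6.** *Let $M\ge\Lambda$ be an integer with $D=M/q\le T$. Split $[T]$ into consecutive blocks of length $D$, the last possibly shorter. Let $\mathcal P$ be any partition of $[T]$ into intervals that are unions of blocks, possibly depending on $S$. Then*

$$\mathsf{Reg}(q)\le\mathbb E\sum_{I\in\mathcal P}|\mathsf{Miss}(I)|+8T\sqrt{\Lambda/M}.$$

*Proof.* For a block $B$, let $e(B)=\max_h\bigl||h\cap S\cap B|-q|h\cap B|\bigr|$. Lemma 3 gives $\mathbb E\,e(B)\le4\sqrt{M\Lambda}$. There are at most $2qT/M$ blocks.

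Let $V_t=\max_h|h\cap S\cap[t]|$. For $I=(t_0,t_1]\in\mathcal P$, the set $h_{t_1+1}$ attains $V_{t_1}$. Hence

$$V_{t_1}-V_{t_0}\le|h_{t_1+1}\cap S\cap I|\le q\,|\mathsf{Miss}(I)|+q\,|\{t\in I:t\in h_t\}|+\sum_{B\subseteq I}e(B).$$

Sum over $I$, take expectations, and use $\mathbb EV_T\ge q\max_h|h|$. Dividing by $q$ gives the claim. ∎

### 4.2 Bounded triangles lead to polynomial rates

**Theorem 7.** *If $\mathcal E$ has no triangle of size $k$, then ForecastSample gives every $\mathcal E$-agent expected regret $O_k\bigl(T^{1-2^{-k-4}}\bigr)$.*

The idea is to look backward through $k+1$ rapidly growing windows. For each window, consider the rounds that all its responses win. This set cannot shrink $k$ times, so two consecutive windows have the same set. The misses in the longer window are then controlled by the shorter one.

*Proof.* We bound $\mathsf{Reg}(q)$ separately for each rate in (2). Let $n=\lfloor T^{2^{-k-4}}\rfloor$. We may assume $T$ is large enough, in terms of $k$, that $n\ge\Lambda$. Use the blocks of Lemma 6 with $M=n^3$ and $D=n^3/q$. For $0\le i\le k$, put $w_i=n^{8(2^i-1)}$. Since $1/q\le\sqrt T$, we have

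$$w_{i+1}=w_i^2n^8\qquad\text{and}\qquad w_kD\le T.$$

For the right endpoint $t$ of a block, let $I_i(t)$ consist of the last $w_i$ blocks ending at $t$, or all of $[t]$ if there are fewer. Call $t$ *good* if

$$q|Q(I_i(t))|\le w_i^2n^{10}\qquad\text{for all }0\le i<k.$$

By Lemma 5, each inequality fails with probability $O\bigl(w_in^3\Lambda/(w_in^5)\bigr)=O(1/n)$.

Fix a good $t$ and define

$$C_i=\bigcap\bigl\{h_s:s\in I_i(t)\cup\{t+1\}\bigr\},\qquad\text{so that}\qquad C_0\supseteq C_1\supseteq\dots\supseteq C_k.$$

Suppose all these inclusions were strict. For each $1\le i\le k$, choose $s_i\in C_{i-1}\setminus C_i$, and choose a set $g_i$ in the intersection defining $C_i$ with $s_i\notin g_i$. For $i'>i$ we have $s_{i'}\in C_i\subseteq g_i$. Read in reverse order, the corresponding members of $\mathcal E$ and states $\varphi(x_{s_i})$ form a triangle of size $k$. This is impossible, so $C_i=C_{i+1}$ for some $i<k$.

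For this $i$, take any $s\in\mathsf{Miss}(I_{i+1}(t))$. Since $s\notin h_s$, we have $s\notin C_{i+1}=C_i$. But $s\in h_{t+1}$, so $s\in Q(I_i(t))$. Thus

$$|\mathsf{Miss}(I_{i+1}(t))|\le w_i^2n^{10}/q=w_{i+1}D/n.\tag{3}$$

Now build $\mathcal P$ from right to left, starting at $T$. At a good endpoint, remove the interval in (3). At any other endpoint, remove a single block.

Every interval of the first kind, except possibly the leftmost, has its full number $w_{i+1}$ of blocks. These intervals therefore contribute at most $(2T/D+w_k)D/n\le3T/n$ misses. The single blocks contribute at most $D$ misses for each endpoint that is not good, which totals $O(kT/n)$ in expectation. Finally, $8T\sqrt{\Lambda/M}\le8T/n$. Lemma 6 gives $\mathsf{Reg}(q)=O(kT/n)$, and (2) completes the proof. ∎

### 4.3 Bounded ladders lead to regret near $T/\log T$

**Theorem 8.** *If $\mathcal E$ has no ladder of size $k$, then ForecastSample gives every $\mathcal E$-agent expected regret $O_k(T\log\log T/\log T)$.*

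Here an individual rate can have linear regret, so we must compare the rates with each other. We will show that a typical round is missed at only $O_k(\log\log T)$ of the $L$ rates.

*Proof.* Set

$$M=\lceil\Lambda L^2\rceil,\quad r=(M\Lambda L)^2,\quad m=4^k,\quad\theta=\frac1{L^2(ML^2)^m},\quad G=\left\lceil\log_2\frac{2r}\theta\right\rceil.$$

Then $G=O_k(\log\log T)$. We may assume $M\le\sqrt T$.

For each *level* $j\in[L]$, draw an independent sample $S_j$ at rate $2^{-j}$, and split $[T]$ into blocks of length $M2^j$. These partitions are nested. For a level-$j$ block $I$, the responses $h_t^j$ and the sets $Q(I)$ and $\mathsf{Miss}(I)$ are defined using $S_j$. Call the block *good* if

$$|S_j\cap I|<ML\qquad\text{and}\qquad|Q(I)|\le r2^j.$$

By Markov's inequality and Lemma 5, each block is good with probability $1-O(1/L)$.

Say that round $t$ is *missed at level $j$* if its level-$j$ block $I$ is good and $t\in\mathsf{Miss}(I)$. Let $N$ be the number of such pairs $(t,j)$. Applying Lemma 6 at each level, with $\mathcal P$ the partition into blocks, and substituting in (2), we get

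$$\mathbb E[\mathsf{AgentReg}]\le\mathbb E[N]/L+O(T/L).$$

It suffices to prove that $N\le(mG+2)T$ for every realization of the samples.

*Discarding early rounds.* Give each good level-$j$ block $I=(t_0,t_1]$ the *list* of sets $h^j_{t_1+1}\setminus h^j_t$, for $t\in I$. The response changes only after a sampled round, so this list has at most $ML$ distinct members.

A *cell* of a level-$j$ block $I$ is the intersection of $I$ with between $1$ and $m$ sets, each taken from the list of a good block that contains $I$ and has level at least $j$. Each block has at most $(ML^2)^m$ cells.

Call $t$ *early* if, for some $j$, it belongs to a cell $C$ of its level-$j$ block with $|C\cap[t]|\le\theta2^j$. Each such cell accounts for at most $\theta2^j$ early rounds, and level $j$ has at most $2T/2^j$ blocks. The number of early rounds is therefore at most

$$L\cdot2T\cdot(ML^2)^m\,\theta=2T/L.$$

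They contribute at most $2T$ to $N$. It remains to show that every other round is missed at fewer than $mG$ levels.

*Finding witnesses.* Suppose $t$ is not early and is missed at $mG$ or more levels. Choose $m$ of these levels, $j_1>\dots>j_m$, with consecutive gaps at least $G$. Let $I_i$ be the level-$j_i$ block containing $t$. At this level, let $f_i$ be the response in round $t$, and let $f_i'$ be the response just after $I_i$ ends. Since $t$ is missed and $I_i$ is good,

$$t\in f_i'\setminus f_i\qquad\text{and}\qquad|(f_i\triangle f_i')\cap[t]|\le r2^{j_i}.$$

The set $I_i\cap\bigcap_{i'\le i}(f'_{i'}\setminus f_{i'})$ is a cell of $I_i$ containing $t$. As $t$ is not early, this cell has more than $\theta2^{j_i}$ elements in $[t]$. On the other hand,

$$\sum_{i'>i}|(f_{i'}\triangle f'_{i'})\cap[t]|\le2r\,2^{j_i-G}\le\theta2^{j_i}.$$

Hence for each $i$ there is a round $s_i$ such that

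$$s_i\in f'_{i'}\setminus f_{i'}\quad\text{for all }i'\le i,\qquad s_i\notin f_{i'}\triangle f'_{i'}\quad\text{for all }i'>i.\tag{4}$$

*Extracting a ladder.* Color each pair $i<i'$ according to whether $s_i$ lies in both or neither of $f_{i'}$ and $f'_{i'}$. Every two-coloring of the pairs of a $4^k$-element set has a monochromatic subset of size $k+1$. Keep such a subset and relabel it $1,\dots,k+1$ in order.

If its color is "both," then (4) shows that $s_i\in f_{i'}$ exactly when $i<i'$. This is a ladder.

If its color is "neither," then $s_i\in f'_{i'}$ exactly when $i'\le i$. For $a,b\in[k]$, it follows that $s_{k+1-b}\in f'_{k+2-a}$ exactly when $b<a$. This is again a ladder.

In either case $\mathcal E$ has a ladder of size $k$, a contradiction. ∎

**Remark 3.** Theorems 7 and 8 also hold when $x_t$ may depend on $p_1,\dots,p_{t-1}$. The algorithm uses fresh randomness in each round, so the conditional expected payoff in round $t$ is a function of $x_1,\dots,x_t$ alone. Our bounds compare the sum of these functions with the best fixed action on every sequence.

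Theorem 1 determines the regime of every task, but it leaves two quantitative gaps. It also does not cover general payoffs, because the proof of Lemma 4 uses the fact that there are only two payoff values.

**Question 1.** Can the factor $\log\log T$ in case (b) be removed? What is the optimal exponent in case (a)?

**Question 2.** Does the trichotomy hold when payoffs take any fixed finite number of values?

## A Tail Bound for Ties Between Sampled Leaders

*Proof of Lemma 3.* We may assume $m>0$. Write $W_f=\sum_s(\mathbf 1_S(s)-q)f_s$. Since $e^x\le1+x+x^2$ for $|x|\le1$, independence gives $\mathbb Ee^{\pm\lambda W_f}\le e^{\lambda^2qm}$ for $0<\lambda\le1$. Summing over $f$ and both signs, and applying Jensen's inequality, gives

$$\mathbb E\max_f|W_f|\le\Lambda/\lambda+\lambda qm.$$

Take $\lambda=\min\{1,\sqrt{\Lambda/(qm)}\}$. ∎

For Lemma 4, a union bound over pairs of actions would cost a factor $|\mathcal H|^2$. Instead we count the rounds whose inclusion in the sample changes the leader. This is in the spirit of the isolation lemma (Mulmuley et al., 1987), and it uses the covariance identity behind the Margulis–Russo formula. A distant tie creates many such rounds, while a random clustering of $\mathcal H$ shows that there are few on average.

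*Proof of Lemma 4.* Replace $S$ and the members of $\mathcal H$ by their intersections with $[t]$. Fix an order on $\mathcal H$, and let $h(S)$ be the first leader for the sample $S$. Let $\rho$ be the largest value of $|h(S)\triangle h'|$ over leaders $h'$, so that $d_t\le2\rho$. We will prove that

$$\mathbb P[R\le\rho<2R]\le\frac{296\,\Lambda}{\sqrt{qR}}\qquad\text{whenever }qR\ge1.\tag{5}$$

Summing (5) over $R=2^ir/(2q)$, $i\ge0$, proves the lemma for $r\ge2$. For $r<2$ it is trivial.

For $s\in[t]$, write $h_s^-=h(S\setminus\{s\})$ and $h_s^+=h(S\cup\{s\})$. If these differ, adding $s$ has reversed their ranking, so $s\in h_s^+\setminus h_s^-$. Call $s$ *pivotal* if $0<|h_s^-\triangle h_s^+|<2R$. Let $P$ be the number of pivotal rounds.

*Step 1: there are few pivotal rounds.* Independently of $S$, let $U$ contain each round independently with probability $1/(4R)$. For $h\in\mathcal H$, let its *center* $z(h)$ be the first member of $\mathcal H$ whose intersection with $U$ equals $h\cap U$. This clustering has two properties.

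- If $|h\triangle h'|<2R$, then $z(h)=z(h')$ with probability at least $1/2$.
- The radius $R'=\max_h|h\triangle z(h)|$ satisfies $\mathbb P[R'\ge y]\le|\mathcal H|^2e^{-y/(4R)}$, since $U$ must miss a symmetric difference of size at least $y$. Hence $\mathbb ER'\le4R(\Lambda+1)\le8R\Lambda$.

Define

$$\psi_s(S)=\mathbf 1_{h(S)}(s)-\mathbf 1_{z(h(S))}(s),\qquad W=\sum_s(\mathbf 1_S(s)-q)\,\psi_s(S).$$

Condition on $U$ and apply Lemma 3 to the vectors $\mathbf 1_h-\mathbf 1_{z(h)}$. Averaging over $U$ with Jensen's inequality gives

$$\mathbb EW\le2\sqrt{8qR\Lambda^2}+2\Lambda\le8\Lambda\sqrt{qR}.$$

On the other hand, conditioning on everything except $\mathbf 1_S(s)$ in the term for $s$ gives

$$\mathbb EW=q(1-q)\sum_s\mathbb E\bigl[\psi_s(S\cup\{s\})-\psi_s(S\setminus\{s\})\bigr].$$

The difference in brackets is zero if $h_s^+=h_s^-$. Otherwise it equals

$$1-\mathbf 1_{z(h_s^+)}(s)+\mathbf 1_{z(h_s^-)}(s).$$

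This is always nonnegative, and it equals $1$ when the centers coincide. For a pivotal round they coincide with probability at least $1/2$ over $U$. Since $q\le1/2$, we obtain $\mathbb EW\ge(q/4)\,\mathbb EP$. Thus $\mathbb EP\le32\Lambda R/\sqrt{qR}$, and

$$\mathbb P[P\ge R/8]\le256\,\Lambda/\sqrt{qR}.\tag{6}$$

*Step 2: a distant tie creates many pivotal rounds.* Call $S$ *typical* if

$$\bigl||A\cap S|-q|A|\bigr|\le qR/8$$

for every set $A=h'\setminus h$ with $h,h'\in\mathcal H$ and $|A|<2R$. By Lemma 3, the largest of these deviations has expectation at most $2\sqrt{2qR\Lambda}+2\Lambda\le5\Lambda\sqrt{qR}$. Therefore

$$\mathbb P[S\text{ is not typical}]\le40\,\Lambda/\sqrt{qR}.\tag{7}$$

Suppose $S$ is typical and $R\le\rho<2R$. Let $h=h(S)$, and let $h'$ be a leader at distance $\rho$ from $h$. Put $A=h'\setminus h$ and $A'=h\setminus h'$. The tie means $|A\cap S|=|A'\cap S|$, so typicality gives $\bigl||A|-|A'|\bigr|\le R/4$. Since $|A|+|A'|\ge R$, we have $|A|\ge3R/8$. Hence

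$$|A\setminus S|\ge(1-q)|A|-qR/8\ge R/8.$$

Take any $s\in A\setminus S$. Then $h_s^-=h$. Adding $s$ raises the count of $h'$, and therefore the maximum count, by one. So $h_s^+$ contains $s$ and was already a leader for $S$. In particular, $0<|h_s^+\triangle h|\le\rho<2R$, and $s$ is pivotal.

We have shown that $R\le\rho<2R$ implies that either $S$ is not typical or $P\ge R/8$. Adding (6) and (7) proves (5). ∎
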